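# A LAST-VISIT PROOF OF CONSISTENCY FOR PARALLEL SIMULATION-BASED PREDICTION IN MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation can be used to forecast a stationary Markov chain of which only a function is observed. Tang, Glynn, and Zheng (2025) built such a predictor from independent regenerative cycles and showed that it converges almost surely under two moment conditions. We give a short proof for the same class of chains: irreducible, positive recurrent, and on a countable state space. We assume only that the observed value has positive stationary probability and that the conditional expectation being estimated exists. The proof applies the classical last-visit decomposition directly to the simulation output and then uses the strong law for i.i.d. variables. It needs no martingale, ergodic theorem, renewal theory, or occupation measure. A central limit theorem, possibly degenerate, follows when the cycle totals have finite second moments.

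## 1 INTRODUCTION

The operator of a service or production system often sees only a summary of its state and must forecast from that summary. Let the state be a stationary Markov chain $(X_i)$, and let the summary be $Y_i=f(X_i)$. The forecast $t$ steps ahead, given the observation $y$, is

$$k_t(y)=\mathbb E[Y_t\mid Y_0=y].$$

Lim and Glynn (2023) estimate it from one long run, launching extra "sub-paths" whenever the run shows the value $y$. Tang, Glynn, and Zheng (2025), henceforth TGZ, replace the long run by independent cycles from a state $z$, which can be simulated in parallel. Their main result (their Theorem 1) is that this estimator converges almost surely to $k_t(y)$.

The output recorded at time $i$ is not a function of $X_i$, for two reasons:

1. It contains the additional randomness of the sub-paths.
2. It looks $t$ steps ahead on the main path, possibly beyond the end of the cycle.

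TGZ handle the first with a martingale strong law, the ergodic theorem for Markov chains, and a Borel–Cantelli estimate. They handle the second with renewal reward theory. Theirs is the only published proof that we know.

A shorter proof can be assembled from the standard regenerative method (Crane and Iglehart 1974; Asmussen and Glynn 2007, Section IV.4). One first uses the Markov property to replace each output by a function of the current state. One then proves the cycle formula for such functions, and finally applies the strong law. The usual proof of the cycle formula shows that the occupation measure of a cycle is invariant and identifies it by uniqueness (Norris 1997, Section 1.7). Douc et al. (2022, Theorem 2.1) use instead a last-exit decomposition over a finite horizon, with bounded functions and a vanishing remainder.

Our proof omits the reduction to functions of the state. Along a stationary path, the outputs already form a stationary sequence, sub-paths and look-ahead included. Splitting one output according to the last visit to $z$ then gives the mean of a whole cycle in one line. There is no invariance equation to verify and no remainder to estimate. The only cost is that time is indexed by $\mathbb Z$.

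This decomposition is not new. It is a classical proof of the recurrence formula of Kac (1947), and Levy (1999, Section 1.1 and equation (10)) gives it for general invertible measure-preserving systems. Our contribution is the observation that it can replace the whole analysis of the parallel estimator, and that both moment conditions then disappear. We carry out the decomposition in full and use no result of TGZ.

Section 2 states the assumptions. Section 3.1 defines the estimator, Section 3.2 places it on a stationary path, and Section 3.3 proves the limit theorems. Section 4 gives two examples.

## 2 THE MODEL, NOTATION, AND ASSUMPTIONS

Let $P$ be an irreducible, positive recurrent transition matrix on a finite or countable set $S$, with stationary distribution $\pi$. This is the setting of TGZ, who assume positive recurrence and a unique stationary distribution. Uniqueness forces irreducibility, because each class would carry its own stationary distribution.

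Fix $f:S\to\mathbb R^d$, a value $y\in\mathbb R^d$, a state $z\in S$, and integers $t,m\ge1$. Under $\mathbb P$, let $(X_i:i\in\mathbb Z)$ be the stationary chain. It exists by Kolmogorov's extension theorem, since $\pi P=\pi$ makes its finite-dimensional distributions consistent. Put

$$Y_i=f(X_i),\qquad \tau=\inf\{i\ge1:X_i=z\}.$$

Irreducibility gives $\pi(z)>0$. Also $\mathbb P(\tau<\infty)=1$, since otherwise the chain could travel from the recurrent state $z$ to some state and never come back. We write $\mathbb E_z$ for expectation given $X_0=z$, $I(B)$ for the indicator of $B$, and $\mathbb E[W;B]$ for $\mathbb E[W I(B)]$.

As in TGZ, we assume throughout that $\mathbb P(Y_0=y)>0$. We say that $k_t(y)$ *exists* if, for each coordinate of $Y_t$, the positive part or the negative part has finite mean given $Y_0=y$. Infinite values of $k_t(y)$ are thus allowed.

Theorem 1 uses one limit theorem, the strong law: averages of i.i.d. variables whose mean exists in $[-\infty,\infty]$ converge almost surely to that mean. Theorem 2 also uses Slutsky's lemma and the central limit theorem: if $D_1,D_2,\dots$ are i.i.d., centered, square-integrable vectors, then $M^{-1/2}\sum_{p\le M}D_p\Rightarrow\mathcal N(0,\mathbb E[D_1D_1^\top])$. See Durrett (2019) for these results.

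## 3 THE PARALLEL ESTIMATOR AND ITS CONVERGENCE

### 3.1 The Parallel Estimator

One replication runs the chain from $z$ up to time $\tau+t-1$. At each time $i<\tau$ with $Y_i=y$, it launches $m-1$ independent sub-paths of length $t$ from $X_i$. Call their endpoints $X_{i,1},\dots,X_{i,m-1}$, and put $X_{i,0}=X_{i+t}$. For a function $g$ on $S$, define the output at time $i$ and the cycle total by

$$W_i(g)=I(Y_i=y)\,\frac1m\sum_{j=0}^{m-1}g(X_{i,j}),\qquad F(g)=\sum_{i=0}^{\tau-1}W_i(g).\tag{1}$$

Both are linear in $g$, and $F(1)$ counts the times $i<\tau$ with $Y_i=y$.

Let $F_1(g),F_2(g),\dots$ be the totals from independent replications. The estimator in equation (3) of TGZ is

$$\hat k(y;M,m,z)=\frac{\sum_{p=1}^M F_p(f)}{\sum_{p=1}^M F_p(1)}.\tag{2}$$

We set it to $0$ when the denominator vanishes.

### 3.2 A Stationary Version of the Simulation

Attach sub-paths to the stationary chain at every time. That is, given the whole chain, draw $X_{i,j}\sim P^t(X_i,\cdot)$ independently for $i\in\mathbb Z$ and $1\le j<m$, and again put $X_{i,0}=X_{i+t}$. Then (1) defines $W_i(g)$ for all $i\in\mathbb Z$.

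The same rule is used at every time, so the sequence $(X_i,W_i(g))$ is stationary. Given $X_0=z$, the variables that enter $F(g)$ are generated exactly as in Section 3.1, so $F(g)$ has the distribution of $F_1(g)$.

### 3.3 Asymptotic Behavior of the Estimator

We first compute the mean of a cycle total.

**Proposition 1** (Mean of a Cycle) For every $g:S\to[0,\infty)$,

$$\pi(z)\,\mathbb E_z F(g)=\mathbb E[g(X_t);Y_0=y],$$

where both sides may be infinite.

*Proof of Proposition 1.* Write $W_i=W_i(g)$, and let $L=\inf\{i\ge0:X_{-i}=z\}$ be the time since the last visit to $z$. By stationarity, $\mathbb P(L\ge n)=\mathbb P(\tau>n)\to0$, so $L$ is finite almost surely. A time shift by $i$ turns $W_0$ into $W_i$ and the event $\{L=i\}$ into $\{X_0=z,\ \tau>i\}$. All terms being nonnegative,

$$\mathbb E W_0=\sum_{i\ge0}\mathbb E[W_0;L=i]=\sum_{i\ge0}\mathbb E[W_i;X_0=z,\ \tau>i]=\pi(z)\,\mathbb E_zF(g).\tag{3}$$

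Each pair $(X_0,X_{0,j})$ is distributed as $(X_0,X_t)$, so $\mathbb EW_0=\mathbb E[g(X_t);Y_0=y]$. □

The main theorem now follows from the strong law.

**Theorem 1** (Strong Consistency) In the setting of Section 2, suppose that $k_t(y)$ exists. Then, for every $m\ge1$ and $z\in S$,

$$\lim_{M\to\infty}\hat k(y;M,m,z)=k_t(y)\quad\text{almost surely.}$$

*Proof of Theorem 1.* By Proposition 1, $\mathbb E_zF(1)=\mathbb P(Y_0=y)/\pi(z)\in(0,\infty)$. For $g\ge0$, the strong law and Proposition 1 therefore give, almost surely,

$$\frac{M^{-1}\sum_{p=1}^MF_p(g)}{M^{-1}\sum_{p=1}^MF_p(1)}\longrightarrow\frac{\mathbb E_zF(g)}{\mathbb E_zF(1)}=\mathbb E[g(X_t)\mid Y_0=y].$$

Apply this to the positive and negative parts of each coordinate of $f$. At least one of the two limits is finite, so we may subtract. □

**Remark 1** Theorem 1 contains Theorem 1 of TGZ, who call the conclusion asymptotic unbiasedness. Their conclusion has a meaning only if $k_t(y)$ exists, and we assume nothing further. They also assume that $\mathbb E_z\tau^2<\infty$ and that, for some $\alpha\in(1,2)$, the sub-path part of $W_0(f)$ has an $\alpha$-th absolute moment bounded uniformly in the state $X_0$. Neither condition is needed.

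**Remark 2** The reduction to functions of the state is not hidden inside (3), which makes no use of the Markov property. Equation (3) holds for any stationary sequence $(X_i,W_i)$ with $W_i\ge0$ that visits $z$ almost surely, with $\pi(z)=\mathbb P(X_0=z)$. The variable $W_i$ may depend in any way on the event $\{\tau>i\}$. This is why the sub-paths and the terms beyond time $\tau$ need no separate treatment.

For completeness we derive the central limit theorem, by the usual centering argument for ratio estimators (Asmussen and Glynn 2007, Section IV.4).

**Theorem 2** (Central Limit Theorem) In the setting of Theorem 1, suppose that $F_1(f)$ and $F_1(1)$ have finite second moments. Then $k_t(y)$ is finite. With $D_p=F_p(f)-k_t(y)F_p(1)$, as $M\to\infty$,

$$\sqrt M\,\big(\hat k(y;M,m,z)-k_t(y)\big)\Rightarrow\mathcal N(0,\Gamma),\qquad \Gamma=\frac{\pi(z)^2}{\mathbb P(Y_0=y)^2}\,\mathbb E[D_1D_1^\top].$$

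*Proof of Theorem 2.* By the strong law, (2) converges to the finite vector $\mathbb E_zF(f)/\mathbb E_zF(1)$. This vector equals $k_t(y)$ by Theorem 1. Hence the $D_p$ are i.i.d., centered, and square-integrable. Almost surely, for all large $M$,

$$\sqrt M\,\big(\hat k(y;M,m,z)-k_t(y)\big)=\frac{M^{-1/2}\sum_{p=1}^MD_p}{M^{-1}\sum_{p=1}^MF_p(1)}.$$

The numerator converges in distribution to $\mathcal N(0,\mathbb E[D_1D_1^\top])$, and the denominator converges almost surely to $\mathbb P(Y_0=y)/\pi(z)$. Slutsky's lemma completes the proof. □

**Remark 3** Theorem 2 of TGZ, which is written for scalar output, also asserts that the limiting variance is positive. That clause fails in general: if $f\equiv y$, the estimator equals $y$ for every $M$. For $d=1$, the formula above shows that $\Gamma>0$ exactly when $\mathbb P(D_1\ne0)>0$.

## 4 EXAMPLES

The first example lies outside the assumptions of TGZ. Let $S=\{0,1,2,\dots\}$ and, for $x\ge1$, let

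$$P(x,x-1)=1,\qquad P(0,x)=q(x)=\frac{c}{x^2\log^2(x+1)},$$

where $c$ is the normalizing constant. Take $f(x)=x$, $y=z=0$, and $t=1$. The law $q$ has a finite mean but no finite moment of order $\alpha>1$. From state $0$ we have $\tau=1+X_1$, so the chain is positive recurrent and $\mathbb E_z\tau^2=\infty$. For $m\ge2$ the sub-path moment condition fails as well. Theorem 1 still applies. Here the estimator is the average of $mM$ independent draws from $q$, so the theorem is the strong law for $q$.

The second example shows that any proof of Theorem 1 also yields the classical cycle formula. Given $P$ as in Section 2 and a bounded $g\ge0$, consider the chain on $S\times\{0,1\}$ that moves from $(x,0)$ to $(x,1)$, and from $(x,1)$ to $(x',0)$ with probability $P(x,x')$. Take $f(x,0)=y=-1$, $f(x,1)=g(x)$, $t=m=1$, and starting state $(z,0)$. In terms of the original chain, the two cycle totals are $\sum_{i<\tau}g(X_i)$ and $\tau$. Theorem 1 and the strong law give

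$$\frac{\mathbb E_z\sum_{i=0}^{\tau-1}g(X_i)}{\mathbb E_z\tau}=\sum_{x\in S}\pi(x)g(x).$$

Equation (3) treats the general estimator with the same three equalities that it takes for this special case.

## 5 CONCLUSION AND FUTURE WORK

For an irreducible, positive recurrent chain on a countable space and an observation of positive probability, the parallel estimator is strongly consistent whenever its target exists. The proof consists of one last-visit decomposition and the strong law. Our results concern fixed $m$ and completed replications. They do not address the best choice of $m$ for a given cost, or replications interrupted by a time limit, both of which are natural next questions.
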